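# Annealed Langevin dynamics reaches the optimal weak-recovery threshold in phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples the Langevin algorithm needs to find, from a random initialization, a vector correlated with the signal in real Gaussian phase retrieval with $M=\alpha N$ noiseless measurements. We consider the dynamics on the sphere, for any smooth, even, truncated loss that is switched on slowly. Under a scalar condition that excludes a glass transition along the way, we prove that there is a sharp and explicit threshold. Above it, the overlap with the signal is of order one at a typical time of order $N^2$. Below it, the overlap stays small for an exponentially long time. We verify the condition for the truncated quartic loss at low temperature, with a slowly growing mini-batch and a sphere slightly larger than the signal. With suitable parameters this algorithm achieves weak recovery for every $\alpha>1/2$, which is the information-theoretic limit.

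## 1. Introduction

Noise often helps gradient-based algorithms on non-convex losses, but it is rarely known by how much. Mignacco, Urbani and Zdeborová [1] proposed phase retrieval with the quartic loss as a benchmark for this question. They ranked algorithms by the ratio $\alpha$ of samples to dimension that they require. In their simulations from a random start, persistent stochastic gradient descent (SGD) finds the signal at $\alpha=2.5$. Gradient descent remains almost orthogonal to the signal there, and needs $\alpha\approx6$ [2]. They also found that thermal noise helps, at the price of choosing an annealing protocol.

The theory in [1] is a dynamical mean-field theory. It needs a warm start, because the escape from the uncorrelated region takes a time that diverges with the dimension. It therefore leaves open where the transition of a noisy algorithm lies under random initialization, and how far a good protocol can lower it.

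No estimator correlates with the signal when $\alpha<1/2$ [3]. Spectral methods and approximate message passing (AMP) attain this limit [3–6]. It is not evident that a physical dynamics should do the same: in the spiked matrix-tensor model, glassiness is predicted to keep the Langevin algorithm away from the AMP threshold [7]. We show that in phase retrieval a combination of the two ingredients studied in [1], temperature and sample selection, closes the gap for weak recovery.

Our contributions are the following.

- We prove that slow annealing follows the uncorrelated (paramagnetic) equilibrium state, for smooth even truncated losses, as long as an explicit scalar condition excludes a glass transition (Theorem 1).
- Under the same condition, we find the exact threshold at which the randomly initialized dynamics acquires a macroscopic overlap with the signal (Theorem 2).
- For the truncated quartic loss, with a growing mini-batch and a slightly enlarged sphere, we show that this threshold can be brought arbitrarily close to $1/2$ (Corollary 3). For full-batch cooling at large $\alpha$, we obtain the exact critical temperature (Corollary 4).

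**Further related works —** Randomly initialized gradient descent solves phase retrieval with $N\,\mathrm{polylog}\,N$ samples [8], and with a large constant times $N$ samples for modified losses [9, 10]. Randomly initialized AMP attains $\alpha=1/2$ [6].

For Langevin dynamics in tensor PCA and single-index models, thresholds are known at the level of exponents [11–13]. Sharp results exist for spiked matrices, where the energy is quadratic [14, 15]. Liu et al. [16] introduced locally stationary distributions and used them to prove recovery at a large constant signal-to-noise ratio. They and Huang et al. [17] ask whether simulated annealing is optimal in planted problems. Annealing is known to sample spherical spin glasses up to a stochastic-localization threshold [17], and there has been recent progress on the Sherrington–Kirkpatrick model [18, 19]. To our knowledge, no sharp recovery threshold had been proved for randomly initialized Langevin dynamics with a non-quadratic energy.

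We borrow local stationarity from [16], the form of the cavity equations from [20], and planting and adiabatic state following from [21]. Our use of Gordon's inequality is close to that in [22, 23].

## 2. The model and the data

The signal $w^*$ and the weights $w$ lie on the sphere $S=\{w\in\mathbb R^N:\|w\|^2=N\}$. The matrix $X\in\mathbb R^{M\times N}$ has independent $\mathcal N(0,1/N)$ entries and rows $x_\mu$, and $M/N\to\alpha$. We write
$$h=Xw,\qquad h^*=Xw^*,\qquad y_\mu=|h^*_\mu|,\qquad m(w)=w\cdot w^*/N .$$
The learner sees $X$ and $y$. *Weak recovery* means that the magnetization $|m|$ stays bounded away from zero as $N\to\infty$. By rotation invariance we take $w^*=\sqrt N e_1$. We denote by $X_\perp$ the last $N-1$ columns of $X$, and by $G$ a standard Gaussian variable.

Our main example is the quartic loss and its truncation at a large level $L$:
$$v(h,y)=\tfrac14(h^2-\kappa y^2)^2,\qquad v_L(h,y)=\chi(y/L)\,L\,\varphi\big(v(h,y)/L\big).\tag{1}$$
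Here $\chi$ is smooth with values in $[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. The function $\varphi$ is smooth and nondecreasing, equal to the identity on $[0,1]$ and constant on $[2,\infty)$. The loss of [1] is $v$ with $\kappa=1$. Taking $\kappa<1$ amounts to training that loss on a sphere of radius $\sqrt{N/\kappa}$.

## 3. The analyzed algorithms

**Langevin dynamics —** Sample $\mu$ has type $\omega_\mu=(\mu/M,y_\mu)$. A *protocol* is a function $\ell_s(\omega,h)$, $s\in[0,1]$, independent of $N$, such that:

- it is smooth in all variables, even in $h$, and $\ell_0=0$;
- for some $K$, it vanishes for $y>K$ and does not depend on $h$ for $|h|>K$.

It represents minus the loss divided by the temperature. We abbreviate $\ell_\mu=\ell_s(\omega_\mu,\cdot)$, and primes denote derivatives in $h$.

Given an annealing time $\tau$, put $s(t)=\min(t/\tau,1)$. The algorithm starts from a uniform point of $S$ and follows the Itô equation
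$$dw=\Pi_w\sum_\mu \ell'_\mu(h_\mu)\,x_\mu\,dt-\frac{N-1}{N}\,w\,dt+\sqrt2\,\Pi_w\,dB,\qquad \Pi_w=I-\frac{ww^\top}{N}.\tag{2}$$
For $\ell_\mu=-s_\mu(t)\,v/T$, this is the dynamics of [1] with temperature $T$ and selection variables $s_\mu(t)$, up to normalizations. Our selection variables take values in $[0,1]$.

**Cooling —** The protocol $\ell_s=-s\,v_L/T$ is full-batch simulated annealing from infinite temperature down to $T$.

**Growing mini-batch —** Let $\vartheta$ be a smooth nondecreasing step, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The protocol
$$\ell_s(\omega_\mu,h)=-\vartheta\Big(\frac{bs-\mu/M}{\delta}\Big)\frac{v_L(h,y_\mu)}{T}\tag{3}$$
keeps the temperature fixed. Samples enter the batch gradually and remain in it, until it contains a fraction $b$ of the data.

## 4. Characterization of the dynamics

Let $\omega$ be a random type, with first coordinate uniform on $[0,1]$ and an independent label $y\sim|\mathcal N(0,1)|$. For $p\in\mathbb R$ and $V\in[0,1]$ define
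$$Z_\omega(p,V)=\mathbb E\,e^{\ell_s(\omega,\,p+\sqrt VG)},\qquad \rho_\omega(dh\,|\,p,V)=\frac{e^{\ell_s(\omega,h)}\,\mathcal N(p,V)(dh)}{Z_\omega(p,V)},\qquad g_\omega=\partial_p\log Z_\omega .$$
Thus $g_\omega=\rho_\omega(\ell'\,|\,p,V)$, and $\rho_\omega(\cdot\,|\,p,V)$ has mean $p+Vg_\omega$. The paramagnetic law of a pre-activation is $\rho_\omega=\rho_\omega(\cdot\,|\,0,1)$. Gaussian integration by parts gives
$$A_s(\omega):=\rho_\omega(h^2)-1=\rho_\omega(h\ell')=\rho_\omega(\ell''+\ell'^2).\tag{4}$$

For $q\in[0,1]$, draw $h\sim\rho_\omega$, set $p=qh+\sqrt{q(1-q)}\,G$, and let
$$D_s(q)=(1-q)\,\mathbb E\,g_\omega(p,1-q)^2 .$$
In this construction $p$ has density $Z_\omega(p,1-q)/Z_\omega(0,1)$ with respect to $\mathcal N(0,q)$, and $h$ given $p$ has law $\rho_\omega(\cdot\,|\,p,1-q)$. We call the protocol *non-glassy* if
$$\sup_{s\in[0,1]}\ \sup_{0<q\le1}\ \frac{\alpha D_s(q)}{q}<1.\tag{NG}$$
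In the cavity method, a positive solution of $q=\alpha D_s(q)$ marks the dynamical glass transition. Letting $q\to0$ in (NG) gives $\sup_s\alpha\,\mathbb EA_s^2<1$.

Let $\mathcal R_s$ be the law of $(\omega,h)$ with $h\sim\rho_\omega$. Let $\widehat{\mathcal R}(w)$ be the empirical law of the pairs $(\omega_\mu,h_\mu)$. Put $d_s(w)=d(\widehat{\mathcal R}(w),\mathcal R_s)$, where $d$ is the bounded-Lipschitz distance. We normalize the Gibbs measure by its paramagnetic value:
$$\pi_s(dw)=\prod_\mu\frac{e^{\ell_\mu(h_\mu)}}{Z_{\omega_\mu}(0,1)}\ \mathrm{Unif}(dw).$$
Finally, $\nu_t$ is the law of $w_t$ given the data, and $F_t=\log\frac{d\nu_t}{d\pi_{s(t)}}(w_t)$.

**Theorem 1.** *For a non-glassy protocol,*
$$\lim_{\tau\to\infty}\limsup_{N\to\infty}\ \sup_{t\le\tau}\ \mathbb E\Big[d_{s(t)}(w_t)+\frac{|F_t|}{N}\Big]=0 .$$

The proof has three parts. Slow annealing dissipates little, so at most times the Fisher information
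$$I(\nu_t)=\int\Big\|\nabla\log\frac{d\nu_t}{d\pi_{s(t)}}\Big\|^2d\nu_t$$
is small compared with $N$. Appendix A shows that at such times the local averages of the weights satisfy the cavity equations. Appendix B shows that the paramagnet is an isolated solution of these equations, and deduces that the dynamics cannot drift away from it.

## 5. Results for the dynamics

**The threshold from random initialization —** Define
$$\Lambda=\mathbb E\big[(y^2-1)A_1(\omega)\big].$$

**Theorem 2.** *Consider a non-glassy protocol and let $\eta>0$. There are $c>0$ and $\tau_0$, independent of $N$, such that the following holds for every $\tau\ge\tau_0$.*

*(a) If $\alpha\Lambda>1$ and $t$ is drawn uniformly from $[\tau,\tau+N^2]$, then*
$$\liminf_{N\to\infty}\ \mathbb P\big(|m(w_t)|\ge c\big)\ge1-\eta .$$

*(b) If $\alpha\Lambda<1$, then*
$$\liminf_{N\to\infty}\ \mathbb P\Big(\sup_{t\le e^{cN}}|m(w_t)|\le\eta\Big)\ge1-\eta .$$

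The condition $\alpha\Lambda>1$ says that the paramagnetic free energy is unstable in the direction of the signal. This does not by itself imply (a), since a barrier of height $o(N)$ would be invisible in the free energy and could still trap the dynamics. Appendix C excludes such barriers with a sum rule. Local stationarity fixes the mean square of the force along the signal. When $\alpha\Lambda>1$, the thermal fluctuations of this force near $m=0$ already exceed that value.

**The optimal sample complexity —** For the growing mini-batch, both (NG) and $\Lambda$ can be controlled at low temperature.

**Corollary 3.** *Fix $\kappa\in[\frac45,1)$ and $b\in(0,1]$ with*
$$\alpha b<\frac1{2\kappa^2+(1-\kappa)^2},\qquad \alpha b\ne\frac1{2\kappa}.$$
*Choose $T$ small enough, then $L$ large enough, then $\delta$ small enough. Then the protocol (3) is non-glassy. Case (a) of Theorem 2 holds if $\alpha b>1/(2\kappa)$, and case (b) holds if $\alpha b<1/(2\kappa)$.*

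*In particular, for every $\alpha>1/2$ there are parameters, independent of $N$, for which the Langevin algorithm on the truncated quartic loss achieves weak recovery from a random initialization.*

For the last statement, choose $\kappa$ with $2\kappa\alpha>1$. Since $2\kappa^2+(1-\kappa)^2<2\kappa$, a suitable $b$ exists. The value $1/2$ cannot be lowered by any estimator [3].

**The role of the temperature —** When samples are abundant, the full batch and the original radius can be used.

**Corollary 4.** *Take $\kappa=1$ and fix $L$ large. There are $C$ and $\alpha_0$ such that, for $\alpha\ge\alpha_0$, cooling to any $T\ge C\sqrt\alpha$ is non-glassy. In this range the equation $\alpha\Lambda=1$ has a unique solution $T_c=k_L\alpha+O(1)$, where $k_L\to2$ as $L\to\infty$. Case (a) holds for $C\sqrt\alpha\le T<T_c$, and case (b) holds for $T>T_c$.*

Both corollaries are proved in Appendix D.

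## 6. Conclusion

With a suitable protocol, thermal dynamics on the truncated quartic loss finds a vector correlated with the signal at every ratio above the information-theoretic threshold. It needs no warm start and no spectral step. The protocol has to make the signal direction unstable before the landscape becomes glassy, and two scalar integrals certify that it does.

Several questions remain open. We prove weak recovery only, with a non-explicit overlap, and we do not follow the magnetized state afterwards. We expect the escape time to be logarithmic in $N$, while our bound is polynomial. We prove no lower bound for gradient descent, so the comparison with it rests on the numerical evidence of [1, 2]. Finally, our arguments use reversibility and do not cover persistent SGD at zero temperature.

## Appendix A. Derivation of the cavity equations

### A.1 Conventions

Constants $C,c>0$ depend on $\alpha$ and the protocol, and $C_\theta$ may also depend on a time $\theta$. We restrict expectations to the event $\|X\|_{\rm op}\le C_0$. All changes of the law of $X$ below have density at most $e^{CN}$, so for large $C_0$ the complement is negligible. We write $\langle\cdot\rangle$ for the average over $\mu$, and $\rho_\mu,g_\mu,A_\mu$ for the quantities of type $\omega_\mu$.

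We use three standard facts [24].

**(F1)** The coefficients of (2) are Lipschitz, uniformly in $N$. Two solutions with the same start and the same noise, one of which has an extra drift $e$, satisfy $\mathbb E\|w_\theta-w'_\theta\|^2\le C_\theta\int_0^\theta\mathbb E\|e\|^2$.

**(F2)** The Hessian of $\sum_\mu\ell_\mu(h_\mu)$ on $S$ is bounded. Hence $\nu_\theta$ and the transition kernels over time $\theta$ satisfy a Poincaré inequality with constant $C_\theta$.

**(F3)** A reversible diffusion semigroup $Q$ with Dirichlet form $\mathcal E$ satisfies, for $\theta\le\theta'$,
$$\mathcal E(Q_\theta f)\le\frac{\|f\|^2}{\theta},\qquad \|\partial_\theta Q_\theta f\|\le\frac{\|f\|}{\theta},\qquad \|Q_\theta f-Q_{\theta'}f\|^2\le\|Q_\theta f\|^2-\|Q_{\theta'}f\|^2 .$$
In stationarity, $\|f-Q_\theta f\|^2\le\mathbb E(f(w_\theta)-f(w_0))^2\le2\theta\,\mathcal E(f)$.

Let $P$ be the semigroup of (2) with $s$ frozen at $s(t)$, and let $P^\mu$ be the same with sample $\mu$ removed.

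**Lemma 5.** *Fix $\tau$ and $\theta$. As $N\to\infty$, uniformly in $t\le2\tau$ and $\mu$:*

*(i) $\mathbb E\,m(w_t)^2\to0$;*

*(ii) at $x=w_t$, the distance $d$ between the law of $h_\mu$ under $P^\mu_\theta(x,\cdot)$ and $\mathcal N\big(P^\mu_\theta h_\mu(x),\,1-\|P^\mu_\theta w(x)\|^2/N\big)$ tends to zero in probability.*

*Proof.* The law $\nu_t$ is even, so (i) follows from (F2).

For (ii), suppose first that $x$ is produced by the dynamics without sample $\mu$. Then $x_\mu$ is independent of the kernel $P^\mu_\theta(x,\cdot)$. Take two independent draws from the kernel and center them. By (F2) their Gram matrix is $NV I_2+o(N)$, where $V$ is the variance in the statement. Their projections on $x_\mu$ are therefore asymptotically independent $\mathcal N(0,V)$ variables. So the conditional characteristic function of one projection concentrates at the Gaussian value, which is the claim (this is the argument of [25]).

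By Girsanov's theorem, the true law of $(X,w_t)$ has relative entropy at most $C\tau$ with respect to the law just used. Events of vanishing probability under that law thus have vanishing probability under the true one. ∎

A *slow sequence* is a sequence of pairs $(N,\tau)$, both tending to infinity, along which the conclusions of Lemma 5 hold for every integer $\theta$. Given $\tau_k\to\infty$, any sufficiently fast-growing $N_k$ gives a slow sequence. If Theorem 1 or 2 failed, it would fail along such a sequence. From now on we work along one.

### A.2 Local states

Since $\ell$ is bounded, the derivative of $p\mapsto p+Vg_\mu(p,V)$, which is the variance of $\rho_\mu(\cdot\,|\,p,V)$ divided by $V$, lies in $[c,C]$. This map is also odd. For $a\in\mathbb R^N$ with $q=\|a\|^2/N\le1$, put $V=1-q$ and define $p_\mu=p_\mu[a]$ by
$$(Xa)_\mu=p_\mu+Vg_\mu(p_\mu,V).$$
Then set
$$\mathcal R[a]=\big\langle\delta_{\omega_\mu}\otimes\rho_\mu(\cdot\,|\,p_\mu,V)\big\rangle,$$
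$$\mathrm{Def}(a)=q\big(1+\alpha\langle\rho_\mu(h\ell'\,|\,p_\mu,V)\rangle\big)-\alpha\big\langle(Xa)_\mu\, g_\mu(p_\mu,V)\big\rangle .$$

Take deterministic times $t\le2\tau$ with $\mathbb E\,I(\nu_t)=o(N)$, and write $\nu=\nu_t$. Let $Q$ be the diffusion semigroup with Dirichlet form $\mathcal E(f)=\int\|\nabla f\|^2d\nu$. It is exactly reversible for $\nu$. The symbol $\approx$ means that the difference tends to zero in probability when first $N\to\infty$ and then $\theta\to\infty$.

**Proposition 6.** *Let $x\sim\nu$ and $a=Q_\theta w(x)$. Along a subsequence:*

*(i) for every smooth $f(\omega,h)$ that is bounded with its derivatives, writing $f_\mu=f(\omega_\mu,h_\mu)$,*
$$\big\langle\,|Q_\theta f_\mu(x)-\rho_\mu(f\,|\,p_\mu[a],V)|\,\big\rangle\approx0;$$

*(ii) $d(\widehat{\mathcal R}(x),\mathcal R[a])\approx0$, $\ \mathrm{Def}(a)\approx0$ and $m(a)\approx0$.*

*Proof.* Let $Q^\mu$ be the reversible diffusion semigroup of the measure $\nu^\mu=e^{-\ell_\mu}\nu$. The norms and Dirichlet forms of $\nu$ and $\nu^\mu$ agree up to constant factors. Put
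$$p^\theta_\mu=Q^\mu_\theta h_\mu,\qquad V^\theta=1-\|Q_\theta w\|^2/N,\qquad [\![\phi]\!]^2=\mathbb E\big\langle\|\phi_\mu\|^2_{L^2(\nu)}\big\rangle .$$

*Step 1: the cavity fields are Gaussian.* The generators of $Q$ and $P$ differ by the drift $e=\nabla\log(d\nu/d\pi_s)$, and $\nu$ is invariant for $Q$. Run both diffusions from $x$ with the same noise. By (F1) their mean square distance is $o(N)$ on $[0,\theta]$. So the two paths of $h_\mu$ differ by $o(1)$ in mean square, on average over $\mu$.

The semigroups $P^\mu$ and $Q^\mu$ are obtained from $P$ and $Q$ by the same Girsanov weight,
$$\exp\Big(-\frac1{\sqrt2}\int_0^\theta\ell_\mu'(h_\mu)\,\Pi_wx_\mu\cdot dB-\frac14\int_0^\theta\ell'_\mu(h_\mu)^2\|\Pi_wx_\mu\|^2\,dt\Big).$$
Its moments are bounded. By Itô's isometry, its values on the two paths differ by $o(1)$ in $L^2$, on average over $\mu$. Hence $P^\mu_\theta$ and $Q^\mu_\theta$ agree asymptotically on Lipschitz functions of $h_\mu$, in $L^1$ on average. Also $\|P^\mu_\theta w-P_\theta w\|\le C_\theta$ by (F1). Lemma 5 now gives, for uniformly bounded and Lipschitz $\phi_\mu$,
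$$\big[\!\big[\,Q^\mu_\theta\phi_\mu(h_\mu)-\mathbb E_G\,\phi_\mu\big(p^\theta_\mu+\sqrt{V^\theta}G\big)\big]\!\big]\to0.\tag{5}$$

*Step 2: they reach a plateau.* Pass to a subsequence along which $\mathbb E\langle\|p_\mu^\theta\|^2_{L^2(\nu^\mu)}\rangle$ and $\mathbb E\|Q_\theta w\|^2_{L^2(\nu)}/N$ converge for every integer $\theta$. The limits are bounded and nonincreasing in $\theta$. By (F3),
$$\lim_{\theta\to\infty}\ \sup_{\theta'\ge\theta}\ \limsup_{N}\ \big([\![p^\theta-p^{\theta'}]\!]+[\![V^\theta-V^{\theta'}]\!]\big)=0.\tag{6}$$

*Step 3: the sample is put back.* Take integers $\theta_0\le\theta\le\theta_1$ and define
$$\Phi_\mu=\rho_\mu(f\,|\,p_\mu^{\theta_1},V^{\theta_1}),\qquad \phi_\mu=f_\mu-\Phi_\mu,\qquad \psi_\mu=Q_{2\theta}\phi_\mu .$$
The function $\rho_\mu(f\,|\,p,V)$ is Lipschitz in $(p,V)$, and $\|\nabla V^{\theta_1}\|^2\le4\|\nabla Q_{\theta_1}w\|_F^2/N$. So (F3) gives $\langle\mathcal E(\Phi_\mu)\rangle\le C/\theta_1$ and $\mathcal E(\psi_\mu)\le C/\theta$. Using reversibility twice,
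$$\|Q_\theta\phi_\mu\|^2_{L^2(\nu)}=\int e^{\ell_\mu}\phi_\mu\,\psi_\mu\,d\nu^\mu=\int Q^\mu_{\theta_0}(e^{\ell_\mu}\phi_\mu)\,\psi_\mu\,d\nu^\mu+O\big(\sqrt{\theta_0/\theta}\big).$$
By (F3), up to an error $O(\sqrt{\theta_0/\theta_1})$ in $[\![\cdot]\!]$,
$$Q^\mu_{\theta_0}(e^{\ell_\mu}\phi_\mu)=Q^\mu_{\theta_0}(e^{\ell_\mu}f_\mu)-\Phi_\mu\,Q^\mu_{\theta_0}e^{\ell_\mu}.$$
By (5), the right side is $O(|p_\mu^{\theta_0}-p_\mu^{\theta_1}|+|V^{\theta_0}-V^{\theta_1}|)$ up to a vanishing error. Also $[\![Q_\theta\Phi-\Phi]\!]^2\le C\theta/\theta_1$.

Let $N$, $\theta_1$, $\theta$ and $\theta_0$ tend to infinity in this order, and use (6). We obtain (i) with $p^\theta_\mu$ in place of $p_\mu[a]$.

Apply this to a smooth truncation of $f=h$ at level $R$. Since second moments are bounded, removing the truncation costs $O(1/R)$ in $L^1$. Hence $\langle|(Xa)_\mu-p^\theta_\mu-Vg_\mu(p^\theta_\mu,V)|\rangle\approx0$. Thus $\langle|p^\theta_\mu-p_\mu[a]|\rangle\approx0$, which proves (i).

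*Step 4: the global equations.* The function $\langle f_\mu\rangle$ has Dirichlet form $O(1/N)$, so $\langle f_\mu(x)\rangle\approx\langle Q_\theta f_\mu(x)\rangle$. With (i) and tightness, this gives the first claim of (ii).

The drift of $Q$ is $X^\top\ell'-\lambda(w)w+e$, where $\lambda(w)=1-\frac1N+\frac1N\sum_\mu h_\mu\ell'_\mu$. The function $\lambda$ also has Dirichlet form $O(1/N)$. By (F3), $\partial_\theta Q_\theta w$ has norm at most $\sqrt N/\theta$ in $L^2(\nu)$. Therefore
$$N^{-1/2}\big\|X^\top Q_\theta\ell'(x)-\lambda(x)\,a\big\|\approx0 .$$
Take the scalar product with $a/\sqrt N$ and use (i) for $f=\ell'$ and $f=h\ell'$. This gives $\mathrm{Def}(a)\approx0$. Finally $m(a)=Q_\theta m(x)\to0$ by Lemma 5(i). ∎

## Appendix B. Following the paramagnetic state

### B.1 The paramagnet is isolated

**Lemma 7.** *Assume (NG). There is $\varepsilon_0>0$ with the following property. For every $\eta>0$ there is $\eta'>0$ such that, with probability tending to one, for all $s$ and all $\|a\|^2\le N$,*
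$$|m(a)|+|\mathrm{Def}(a)|\le\eta'\ \text{ and }\ d(\mathcal R[a],\mathcal R_s)\le2\varepsilon_0\quad\Longrightarrow\quad\|a\|^2\le\eta N .$$

*Proof. Small $q$.* We show that $\mathrm{Def}(a)\ge cq-o(1)$ whenever $a\perp w^*$ and $q\le q_0$, for a constant $q_0>0$. Since $\mathrm{Def}$ is Lipschitz in $a/\sqrt N$, this settles the range $q\le q_0$.

Let $\mathcal K$ be the set of $\zeta\in\mathbb R^M$ with $\langle\zeta^4\rangle\le4$ and $\sup_s|\langle A^k\zeta^2\rangle-\mathbb EA_s^k|\le\delta_N$ for $k=1,2$. Choose $\delta_N\to0$ so slowly that a standard Gaussian vector lies in $\mathcal K$ with high probability. Condition on the labels, fix $\varepsilon>0$, and consider
$$\min_{n,k}\ \max_{\|l\|=1}\ l\cdot(\sqrt NX_\perp n-k).$$
Here $n$ ranges over unit vectors, and $k$ over vectors with $\|k\|\le C_0\sqrt N$ and $\mathrm{dist}(k,\mathcal K)\ge(1+\varepsilon)\sqrt N$.

By Gordon's inequality [26], the probability that this quantity is nonpositive is at most twice the same probability with $l\cdot\sqrt NX_\perp n$ replaced by $l\cdot\zeta+n\cdot\zeta'$, where $\zeta,\zeta'$ are independent standard Gaussian vectors. After the replacement the value is $\min_k\|\zeta-k\|-\|\zeta'\|$, which is positive with high probability. So, simultaneously for all $a\perp w^*$,
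$$\hat h:=Xa=\sqrt q\,\zeta+r\qquad\text{for some }\zeta\in\mathcal K\text{ and }r\text{ with }\alpha\langle r^2\rangle\le q+o(1).$$

We have $|p_\mu|+|g_\mu|\le C|\hat h_\mu|$ and $\langle\hat h^2\rangle\le Cq$. By (4),
$$\mathrm{Def}(a)=q(1+\alpha\,\mathbb EA_s)-\alpha\langle\hat h(\hat h-p)\rangle+O(q^{3/2})+o(1).$$
For the samples with $|\hat h_\mu|\le q^{1/4}$ we have $p_\mu=\hat h_\mu/(1+A_\mu)+O(q^{1/4}|\hat h_\mu|)$. Completing the square,
$$\hat h(\hat h-p)=r^2+qA\zeta^2-\frac{(r-\sqrt qA\zeta)^2}{1+A}+O(q^{1/4}\hat h^2).$$
For the remaining samples,
$$\hat h(\hat h-p)\le(1-c)\hat h^2\le r^2-c'(r-\sqrt qA\zeta)^2+Cq\zeta^2 .$$
They form a fraction $O(\sqrt q)$, so they contribute $O(q^{1/4})$ to $\langle\zeta^2\rangle$. Altogether,
$$\mathrm{Def}(a)\ge q-\alpha\langle r^2\rangle+c\,\alpha\big\langle(r-\sqrt qA\zeta)^2\big\rangle-Cq^{5/4}-o(1).$$
By (NG), $\alpha\langle A^2\zeta^2\rangle\le1-c$. So either $\alpha\langle r^2\rangle\le(1-c/2)q$, or the square term is at least a constant times $q$ by the triangle inequality. The claim follows for small $q_0$.

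*Large $q$.* Both $\mathrm{Def}$ and $\mathcal R[\cdot]$ are continuous functions of $s$, $q$ and the empirical law $\Theta$ of the pairs $(\omega_\mu,p_\mu)$, whose second moment is bounded. Consider the compact set of triples $(s,q,\Theta)$ with $q\ge q_0$, with this moment bound, and with the limiting $\omega$-marginal.

Suppose that a triple has $\mathcal R=\mathcal R_s$. Dividing by $e^{\ell}$ gives, for almost every $\omega$,
$$\int\mathcal N(p,V)\,\frac{\Theta(dp\,|\,\omega)}{Z_\omega(p,V)}=\frac{\mathcal N(0,1)}{Z_\omega(0,1)}.$$
Taking Fourier transforms, $\Theta(dp\,|\,\omega)$ has density $Z_\omega(p,V)/Z_\omega(0,1)$ with respect to $\mathcal N(0,q)$. This is the law that defines $D_s(q)$. Under it $\mathbb E[p\,|\,\omega,h]=qh$, so $q\,\mathbb E[h\ell']=\mathbb E[p\ell']=\mathbb E[pg]$. Hence
$$\mathrm{Def}=q-\alpha V\,\mathbb Eg^2=q-\alpha D_s(q)>0 .$$
By compactness, $|\mathrm{Def}|+d(\mathcal R,\mathcal R_s)\ge4\varepsilon_0$ on this set, for some $\varepsilon_0>0$. The empirical law of the types converges, so for $\eta'\le\varepsilon_0$ the hypotheses exclude $q\ge q_0$. ∎

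If $q$ is small, then $\mathcal R[a]$ is close to $\mathcal R_s$ and $\langle g_\mu^2\rangle$ is small. Proposition 6 and Lemma 7 thus have two consequences at times with $\mathbb EI(\nu_t)=o(N)$. First, since the proposition applies within any subsequence,
$$\mathbb P\big(\eta\le d_{s(t)}(w_t)\le\varepsilon_0\big)\to0\quad\text{for every }\eta>0.\tag{7}$$
Second, if $d_{s(t)}(w_t)\to0$ in probability, then along a subsequence
$$\big\langle(Q_\theta\ell'_\mu)^2\big\rangle\approx0.\tag{8}$$

### B.2 Proof of Theorem 1

Let $\mathbf A_s(dX,dw)=\mathbb P(dX)\,\pi_s(dw)$. Define the *planted law* $\mathbf P_s$ by the same formula, with the uniform measure on the equator $\{m=0\}$ in place of that on $S$. It is a probability measure. Under it the labels keep their law, and given the labels the $h_\mu\sim\rho_\mu$ are independent. The signs $\sigma_\mu$ of $h^*_\mu$ are uniform and independent of $(y,X_\perp,w)$.

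Projecting $w$ to the equator changes $\sum_\mu\ell_\mu$ by at most $C|m|N$ and $d_s$ by at most $C|m|$. Hence the projection of $\mathbf A_s$ restricted to $\{|m|\le\varepsilon'\}$ is at most $e^{C\varepsilon'N}\mathbf P_s$. By McDiarmid's inequality, for every $\varepsilon>0$ and all small $\varepsilon'$,
$$\mathbf A_s(|m|\le\varepsilon')\le e^{C\varepsilon' N},\qquad \mathbf A_s(|m|\le\varepsilon',\ d_s>\varepsilon)\le e^{-c_\varepsilon N}.\tag{9}$$

For any event $E$ we have $\mathbb P(E,\,F_t\le u)\le e^u\mathbf A_{s(t)}(E)$, and the total mass of $\mathbf A_s$ is at most $e^{CN}$. With Lemma 5(i) and (9), this gives, uniformly in $t\le\tau$,
$$\mathbb E(F_t)_-=o(N),\qquad \mathbb P\big(d_{s(t)}(w_t)>\varepsilon\big)\le\frac{2\,\mathbb E(F_t)_+}{c_\varepsilon N}+o(1).\tag{10}$$

The Fokker–Planck equation gives, for $t<\tau$,
$$\frac d{dt}\mathbb EF_t=-\mathbb EI(\nu_t)-\frac1\tau\,\mathbb E\sum_\mu\big(\partial_s\ell_\mu(h_\mu)-\rho_\mu(\partial_s\ell_\mu)\big).\tag{11}$$
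The last term is absent for $t>\tau$. Since $F_0=0$ and $\mathbb EF_t\ge-CN$,
$$\int_0^\infty\mathbb EI(\nu_t)\,dt\le CN.\tag{12}$$
So $\mathbb EI(\nu_{s\tau})\le N/\sqrt\tau$ outside a set of $s\in[0,1]$ of measure $O(\tau^{-1/2})$. Applying (7) to the worst of the remaining times, the probability in (7) tends to zero after integration over $s$.

Put $f(s)=\mathbb E(F_{s\tau})_+/N$. From (10) and (11), for every $\eta>0$,
$$f(s)\le C\int_0^s\mathbb E\,d_{s'}(w_{s'\tau})\,ds'+o(1)\le C\eta+\frac{C}{c_{\varepsilon_0}}\int_0^sf(s')\,ds'+o(1).$$
Grönwall's lemma gives $\sup_sf(s)\to0$, and (10) completes the proof. ∎

In particular, after discarding a part of expected mass $o(1)$, we have $\nu_\tau\le e^{o(N)}\pi_1$. Since $\pi_1$ is invariant after time $\tau$, the retained part satisfies
$$\mathrm{Law}(X,w_t)\le e^{o(N)}\mathbf A_1\qquad\text{for all }t\ge\tau.\tag{13}$$

## Appendix C. Escape from the equator

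Throughout this appendix $\ell=\ell_1$.

### C.1 Proof of Theorem 2(b)

Given the labels, the density of $m$ under $\mathbf A_1$ is, up to a polynomial factor,
$$(1-m^2)^{\frac{N-3}2}\prod_\mu\frac{Z_{\omega_\mu}(my_\mu,1-m^2)}{Z_{\omega_\mu}(0,1)}=\exp\Big(\frac N2(\alpha\Lambda-1)m^2+O(Nm^4)+o(N)\Big).$$
The equality holds for small $m$ and typical labels. It uses $\partial_p^2Z/Z=2\partial_VZ/Z=A$ at $(0,1)$.

Fix a small $\varepsilon\le\eta$. By (13), the retained part gives mass at most $e^{-c'N}$ to the set $\{\varepsilon/2\le|m|\le\varepsilon\}$ at each time $t\ge\tau$. The process $m(w_t)$ has bounded drift and quadratic variation $O(t/N)$. So over a short fixed time step it moves by less than $\varepsilon/4$, except with probability $e^{-c'N}$.

A union bound over a time grid covers $[\tau,e^{cN}]$ for $c<c'$. For each fixed $\tau$, Lemma 5(i) on the same grid covers $[0,\tau]$. ∎

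### C.2 Proof of Theorem 2(a)

Suppose that the claim fails. Then there are a slow sequence and $c_N\to0$, with $Nc_N^2\to\infty$, such that $\mathbb P(|m(w_t)|\le c_N)\ge\eta$ for $t$ uniform in $[\tau,\tau+N^2]$.

**Coordinates —** Put $u=\sqrt Nm$. Let $z\in\mathbb R^{N-1}$ have the direction of $(w_2,\dots,w_N)$ and an independent length, distributed as that of a standard Gaussian vector. Then
$$h(u,z)=mh^*+\sqrt{1-m^2}\,h^0(z),\qquad h^0(z)=\sqrt N\,X_\perp z/\|z\| .$$
The measure $\pi_1$ has density proportional to $e^H$, where
$$H(u,z)=\sum_\mu\ell_\mu(h_\mu)-\frac{\|z\|^2}2+\frac{N-3}2\log(1-m^2).$$
On $\|z\|<\sqrt N/2$ we replace $z/\|z\|$ by a smooth function of $z/\sqrt N$, so that $\nabla_z^2H$ is bounded.

Let $\mathbf B$ be the law of $(t,X,u,z)$ multiplied by the square of a smooth cutoff. The cutoff equals $1$ if $|m|\le c_N$ and $\|z\|\ge0.9\sqrt N$. It vanishes if $|m|\ge2c_N$ or $\|z\|\le0.8\sqrt N$. The total mass satisfies $|\mathbf B|\ge\eta-o(1)$. Write the density of $\mathbf B$ given $(t,X)$ as $fe^H$. By (12),
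$$\mathbf B\big[\|\nabla\log f\|^2\big]\le\frac CN+\frac C{Nc_N^2}\to0.\tag{14}$$

By (13), up to mass $o(1)$, the law of $(X,z)$ under $\mathbf B$ is at most $e^{o(N)}\mathbf P_1$. So *events that are exponentially unlikely under the planted law are negligible under $\mathbf B$*. In particular $d_1(w)\to0$ under $\mathbf B$.

**Step 1: the sum rule —** Let $\xi=\partial_uH$ be the force along the signal. On the support of $\mathbf B$, $\partial_u\xi$ is bounded and
$$\partial_u\xi=\alpha\langle y^2\ell''\rangle-\alpha\langle h\ell'\rangle-1+o(1).$$
Integration by parts in $u$ gives $\mathbf B[\xi^2+\partial_u\xi+\xi\,\partial_u\log f]=0$. By (4), (14) and Cauchy–Schwarz,
$$\mathbf B[\xi^2]=\big(1+\alpha\,\mathbb EA_1-\alpha\,\mathbb E[y^2\rho_\omega(\ell'')]\big)\,|\mathbf B|+o(1).\tag{15}$$

**Step 2: a lower bound by thermal fluctuations —** Freeze $u$ and run
$$dz_r=\nabla_zH(u,z_r)\,dr+\sqrt2\,dW_r,\qquad z_0=z,$$
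up to a fixed time $\theta$. Write $\mathrm{Var}_W$ for the variance over $W$.

Apply the last inequality of (F3) to $\sqrt f$ on each slice $\{u=\text{const}\}$. With Cauchy–Schwarz and (14), it shows that this evolution changes $\mathbf B$ by $o(1)$ in total variation. Hence, for every $R$,
$$\mathbf B\big[\mathbb E_W\min(\xi(u,z_\theta)^2,R^2)\big]\le\mathbf B[\xi^2]+o(1).$$
We have $\|\nabla_z\xi\|\le C$. So $\xi(u,z_\theta)$ is a $C_\theta$-Lipschitz function of $W$, and is sub-Gaussian about its mean. Whatever that mean is, the truncated second moment is at least the variance minus an error that vanishes as $R\to\infty$. Therefore
$$\mathbf B\big[\mathrm{Var}_W\,\xi(u,z_\theta)\big]\le\mathbf B[\xi^2]+o(1).\tag{16}$$

**Step 3: the signs decouple —** Let $z^0_r$ be the process with $u=0$ and the same start and noise. It does not depend on the signs $\sigma$. Put
$$\xi^0=\frac1{\sqrt N}\sum_\mu\sigma_\mu y_\mu\,\ell'_\mu\big(h^0_\mu(z^0_\theta)\big),\qquad \Gamma_\theta=\frac1N\sum_\mu y_\mu^2\,\mathrm{Var}_W\,\ell'_\mu\big(h^0_\mu(z^0_\theta)\big).$$
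Only samples with $y_\mu\le K$ contribute.

We use Talagrand's inequality [27]: a convex $C_\theta N^{-1/2}$-Lipschitz function of independent signs deviates from its mean by any fixed amount with probability exponentially small in $N$. The function $\sigma\mapsto(\mathrm{Var}_W\xi^0)^{1/2}$ is of this kind, by the Gaussian Poincaré inequality, and its mean square is $\Gamma_\theta$. So $\mathrm{Var}_W\xi^0=\Gamma_\theta+o(1)$ under $\mathbf B$.

We now compare $\xi(u,z_\theta)$ with $\xi^0=\xi(0,z^0_\theta)$. The Gaussian Poincaré inequality gives
$$\mathrm{Var}_W\big(\xi(u,z_\theta)-\xi^0\big)\le2\int_0^\theta\mathbb E_W\|n_r-n^0_r\|^2dr .$$
Here $n_r$ solves $-\dot n_r=\nabla^2_zH(u,z_r)\,n_r$ with $n_\theta=\nabla_z\xi(u,z_\theta)$, and $n^0_r$ is its analogue at $u=0$.

Pathwise, $\|z_r-z^0_r\|\le C_\theta|m|\sqrt N$. Let $\Delta_r$ be the diagonal matrix of the differences of $\ell''_\mu$ along the two paths. It is bounded, and $\|\Delta_r\|_F\le C_\theta|m|\sqrt N$. Let $J_r=\nabla h^0(z^0_r)$. The two Hessians differ by $J_r^\top\Delta_rJ_r$ plus a matrix of operator norm at most $C_\theta|m|$. The terminal values differ by at most $C_\theta|m|$. Hence
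$$\sup_r\|n_r-n_r^0\|\le C_\theta\Big(|m|+\int_0^\theta\|\Delta_rJ_rn^0_r\|\,dr\Big).$$

We can write $J_rn^0_r=U_r\sigma/\sqrt N$, where $U_r$ does not depend on $\sigma$ and $\|U_r\|_{\rm op}\le C_\theta$. Splitting the entries of $U_r\sigma$ at level $R$ gives
$$\mathrm{Var}_W\big(\xi(u,z_\theta)-\xi^0\big)^{1/2}\le C_\theta\big(R|m|+\mathcal T_R\big),\qquad \mathcal T_R^2=\frac1N\,\mathbb E_W\!\int_0^\theta\big\|(|U_r\sigma|-R)_+\big\|^2dr .$$
The function $\mathcal T_R$ is convex and $C_\theta N^{-1/2}$-Lipschitz in $\sigma$. Its mean is at most $C_\theta/R$, because the entries of $U_r\sigma$ have bounded fourth moments. So $\mathcal T_R\le C_\theta/R+o(1)$ under $\mathbf B$. Since $|m|\le2c_N\to0$ and $R$ is arbitrary,
$$\mathrm{Var}_W\,\xi(u,z_\theta)=\Gamma_\theta+o(1)\quad\text{in $\mathbf B$-measure}.\tag{17}$$

**Step 4: the value of $\Gamma_\theta$ —** The function $\Gamma_\theta$ is $C_\theta$-Lipschitz in $X_\perp$, for the Frobenius norm, and in $z/\sqrt N$. Under the planted law and given $(y,z)$, the rows of $\sqrt NX_\perp$ are independent bounded perturbations of a standard Gaussian vector. They therefore satisfy a logarithmic Sobolev inequality with a dimension-free constant [24]. With rotation invariance, it follows that $\Gamma_\theta$ concentrates exponentially about a function $\gamma_\theta(y)$ of the labels alone.

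To identify $\gamma_\theta$, use (12) to choose $t'\in[\tau,2\tau]$ with $\mathbb EI(\nu_{t'})=o(N)$. By (13) and Lemma 5(i), events that are exponentially unlikely under the planted law are negligible at time $t'$ too. So at that time $d_1\to0$ and $\Gamma_\theta=\gamma_\theta(y)+o(1)$.

The stationary diffusion $Q$ of $\nu_{t'}$ keeps $m=o(1)$. Its last $N-1$ coordinates thus solve the equation of $z^0$ up to errors $o(\sqrt N)$ in mean square. By Grönwall's lemma and (8), along a subsequence,
$$\Gamma_\theta\approx\alpha\big\langle y_\mu^2\big(Q_\theta(\ell_\mu'^2)-(Q_\theta\ell'_\mu)^2\big)\big\rangle\approx\alpha\,\mathbb E[y^2\rho_\omega(\ell'^2)].$$
This identifies $\gamma_\theta(y)$. The label marginal of $\mathbf B$ is dominated by the law of the labels, so $\Gamma_\theta\approx\alpha\,\mathbb E[y^2\rho_\omega(\ell'^2)]$ under $\mathbf B$ as well.

**Conclusion —** Combine (15), (16) and (17), let $N\to\infty$ and then $\theta\to\infty$, and divide by $|\mathbf B|$. We obtain
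$$\alpha\,\mathbb E[y^2\rho_\omega(\ell'^2)]\le1+\alpha\,\mathbb EA_1-\alpha\,\mathbb E[y^2\rho_\omega(\ell'')].$$
By (4) this says $\alpha\Lambda\le1$, a contradiction. ∎

## Appendix D. The quartic loss

### D.1 Proof of Corollary 3

Let $\bar D$ and $\bar\Lambda$ be the values of $D$ and $\Lambda$ when every sample has $\ell=-v_L/T$. In (3), a fraction at most $\delta$ of the samples has an intermediate weight. Each of them contributes $O(1)$ to $D/q$, since $g$ is odd and Lipschitz in $p$ and $\mathbb Ep^2\le Cq$. So at fixed $T$ and $L$,
$$D_s(q)/q\le b\,\bar D(q)/q+O(\delta),\qquad \Lambda=b\bar\Lambda+O(\delta).$$
Put $\epsilon=1-\kappa$. It suffices to show that, as $L\to\infty$ and then $T\to0$,
$$\bar\Lambda\to2\kappa,\qquad \limsup\ \sup_q\ \bar D(q)/q\le2\kappa^2+\epsilon^2.\tag{18}$$

In this limit $\rho_\omega$ tends to the uniform law on $\{\pm\sqrt\kappa\,y\}$. The factor $e^{\ell}$ is nonincreasing in $|h|$ beyond $\sqrt\kappa\,y$, so $\rho_\omega(|h|^k)\le C_k(1+y^k)$ uniformly in $T$ and $L$. Hence $\bar\Lambda\to\mathbb E[(y^2-1)(\kappa y^2-1)]=2\kappa$. Also, the marginal law of $h$ tends to $\mathcal N(0,\kappa)$ with all its moments.

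Let $V=1-q$. We have $\bar D(q)=\mathbb E\big(\mathbb E[h\,|\,\omega,p]-p\big)^2/V$. For $q\ge\frac45$ we use $\bar D\le\mathbb E(h-p)^2/V=q+V\,\mathbb Eh^2$. This gives $\bar D/q\le\frac54+o(1)$, which is below $2\kappa^2+\epsilon^2\ge1.32$.

For $q\le\frac45$ we condition also on $|h|$. Jensen's inequality gives
$$\frac{\bar D(q)}q\le\frac{\mathbb E\big(h\tanh(hp/V)-p\big)^2}{qV},\qquad p=qh+\sqrt{qV}\,G.\tag{19}$$
The integrand extends continuously to $q=0$ and grows polynomially in $(h,G)$. So the right side converges, uniformly in $q\le\frac45$, to its value for $h\sim\mathcal N(0,\kappa)$. That value is $(q+\kappa V-E)/q$, where
$$E=V^{-1}\,\mathbb E\big[h^2\,\mathrm{sech}^2(hp/V)\big].$$

Put $k=\kappa/(1-\epsilon q)$ and $x=kq\in[0,1]$, so that $k=\kappa+\epsilon x$. In the joint Gaussian density substitute $h=\sqrt{kV}\,G_1$ and $p=\sqrt{qV}\,G_2$. Symmetrizing in $G_2$ gives
$$E=k\sqrt{1-x}\ \mathbb E\big[G_1^2\,\mathrm{sech}(\sqrt x\,G_1G_2)\big],$$
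where $G_1,G_2$ are now independent standard Gaussian variables. By $\mathrm{sech}\,t\ge e^{-t^2/2}$ and Jensen's inequality, the expectation is at least $\mathbb E(1+xG_2^2)^{-3/2}\ge(1+x)^{-3/2}\ge(1-x)^{3/2}$. Hence $E\ge k(1-x)^2$.

Moreover $q+\kappa V-k=\epsilon^2qV/(1-\epsilon q)\le\epsilon^2q$. Since $\epsilon/\kappa\le\frac14$, the limit of the right side of (19) is at most
$$\epsilon^2+k^2(2-x)\le\epsilon^2+2\kappa^2\Big(1+\frac x4\Big)^2\Big(1-\frac x2\Big)\le\epsilon^2+2\kappa^2 .$$
This proves (18). ∎

### D.2 Proof of Corollary 4

For $T\ge1$ we have $g(0,V)=0$ and $|\partial_pg|\le\|\ell''\|_\infty+\|\ell'\|_\infty^2\le C/T$. So $D_s(q)\le Cq/T^2$, and (NG) holds for $T\ge C\sqrt\alpha$.

The quantity $\Lambda$ is a smooth function of $1/T$ that vanishes at $1/T=0$. Its derivative there is
$$k_L=-\mathbb E\big[(y^2-1)\,\mathrm{Cov}_G\big(G^2,v_L(G,y)\big)\big]\ \xrightarrow[L\to\infty]{}\ \mathbb E[(y^2-1)(y^2-3)]=2 .$$
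For large $\alpha$, the product $\alpha\Lambda$ is thus strictly decreasing on $T\ge C\sqrt\alpha$, and it crosses $1$ at $T_c=k_L\alpha+O(1)$. ∎
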